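# A SHORT PROOF OF TWO THEOREMS ON METRIC REGULARITY AND LIPSCHITZIAN STABILITY OF GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a generalized equation $0\in f(x,y)+Q(y)$ in Banach spaces, where $f$ is locally Lipschitzian and is approximated well enough in $x$, uniformly in $y$, by a surjective linear operator. Aragón Artacho and Mordukhovich proved that its solution map is metrically regular (respectively, subregular) if and only if $Q$ is Lipschitz-like (respectively, calm), and they estimated the exact bounds. We give a short, self-contained proof with the same assumptions and constants. Both directions of both equivalences come from one chain of inequalities, and no implicit multifunction theorem is needed. The single iteration used in the proof also yields their reverse theorem, which links the Lipschitz-like property of the solution map to metric regularity of $Q$ when the graph of $Q$ is locally closed and the Lipschitz modulus of $f$ in $y$ is small enough.

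*Keywords:* Parametric variational systems; Generalized equations; Metric regularity and subregularity; Lipschitz-like property; Calmness; Lyusternik–Graves iteration

## 1 Introduction

This paper deals with Robinson's parametric *generalized equation* [14]

$$0\in f(x,y)+Q(y), \tag{1.1}$$

where $X,Y,Z$ are Banach spaces, $x\in X$ is the *parameter*, $y\in Y$ is the *decision* variable, $f\colon X\times Y\to Z$ is the *base*, and $Q\colon Y\rightrightarrows Z$ is the *field*. Variational inequalities, complementarity problems, and optimality systems can all be put in this form; see [5, 12]. The *solution map* of (1.1) is

$$S(x):=\{y\in Y\mid 0\in f(x,y)+Q(y)\}. \tag{1.2}$$

Our aim is to simplify the proof of the main theorem of Aragón Artacho and Mordukhovich [1, Theorem 3.3]. Suppose that $f$ is locally Lipschitzian and differs from a surjective operator $A\in\mathcal L(X,Z)$ by a mapping that is $\mu$-Lipschitz in $x$, uniformly in $y$, with $\mu\cdot\operatorname{reg}A<1$. The theorem says that $S$ is then metrically regular exactly when $Q$ is Lipschitz-like, and subregular exactly when $Q$ is calm. It also gives four estimates of the exact bounds. We prove all of this, as well as the reverse result [1, Theorem 5.1], which interchanges the two "around" properties under additional closedness and smallness assumptions.

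For Asplund spaces and strictly differentiable bases, the first equivalence was obtained in [8] by coderivative calculus. The proof in [1] builds a two-parameter implicit multifunction by iteration and then treats the two directions separately, each with its own system of radii. The reverse theorem is proved there by a second iteration, nested over the first, and a set-valued contraction principle. The sequel [2] extends the results to partial metric regularity.

The approach closest to ours is that of Durea and Strugariu [6]. They allow set-valued bases and combine an openness theorem, proved by Ekeland's principle, with an implicit multifunction theorem based on a residual estimate. They treat the implications from the field to the solution map, and refer to the tools of [1, 2] for the converses. Further extensions through chain rules and error bounds appear in [7, 13].

Our argument starts from the identity

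$$S^{-1}(y)=f(\cdot,y)^{-1}\big(-Q(y)\big).$$

For fixed $y$, the mapping $f(\cdot,y)$ preserves small distances to *arbitrary sets*, up to constants and in *both* directions. We write the exact bounds of $S$ and $Q$ as upper limits over the same triples of points and compare them by this two-sided estimate. Both directions then follow together, with only one radius to choose. For the reverse theorem we apply the same iteration lemma on the graphs of $S$ and $Q$, which removes the nested iteration and the contraction principle.

The individual tools are known. The iteration is that of Lyusternik [11] and Graves [9], in Milyutin's metric form [4]. One half of the two-sided estimate is a residual bound of the kind in [6, Theorem 3.6]; see also [3], where such bounds are restricted to small residuals. Weighted metrics on graphs are a standard device [3, 6, 10]. What we contribute is the shorter route to the theorems. The only result of substance used without proof is Banach's open mapping theorem for linear operators.

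Section 2 collects the definitions and two elementary facts. Section 3 proves the main theorem, and Section 4 proves the reverse one. We write $\mathbb B$ for the closed unit ball, $\mathbb B_a(u)$ for the closed ball of radius $a$ about $u$, and $d(u,C)$ for the distance from $u$ to $C$, with $d(u,\emptyset):=\infty$.

## 2 Definitions and Preliminary Facts

Let $F$ be a set-valued mapping between Banach spaces, and let $(\bar u,\bar v)\in\operatorname{gph}F$.

**Definition 2.1. (Regularity properties.)** *The mapping $F$ is* METRICALLY REGULAR *around $(\bar u,\bar v)$ if, for some $\kappa>0$,*

$$d(u,F^{-1}(v'))\le\kappa\, d(v',F(u))\quad\text{for all }(u,v')\text{ near }(\bar u,\bar v).$$

*It is* SUBREGULAR *at $(\bar u,\bar v)$ if this holds with $v'=\bar v$. The infima of such $\kappa$ are the exact bounds $\operatorname{reg}F(\bar u,\bar v)$ and $\operatorname{subreg}F(\bar u,\bar v)$.*

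**Definition 2.2. (Lipschitzian properties.)** *The mapping $F$ is* LIPSCHITZ-LIKE *around $(\bar u,\bar v)$ if, for some $\ell\ge0$ and some neighborhood $V$ of $\bar v$,*

$$F(u)\cap V\subset F(u')+\ell\|u-u'\|\mathbb B\quad\text{for all }u,u'\text{ near }\bar u.$$

*It is* CALM *at $(\bar u,\bar v)$ if this holds with $u'=\bar u$. The infima of such $\ell$ are the exact bounds $\operatorname{lip}F(\bar u,\bar v)$ and $\operatorname{clm}F(\bar u,\bar v)$.*

An exact bound equals $\infty$ precisely when the property fails. The inclusion in Definition 2.2 gives $d(v,F(u'))\le\ell\|u-u'\|$ for $v\in F(u)\cap V$, and this inequality gives back the inclusion with any larger constant. Hence

$$\operatorname{lip}F(\bar u,\bar v)=\limsup_{\substack{(u,v)\to(\bar u,\bar v),\ v\in F(u)\\ u'\to\bar u,\ u'\ne u}}\frac{d(v,F(u'))}{\|u-u'\|}, \tag{2.1}$$

and $\operatorname{clm}F(\bar u,\bar v)$ is the same upper limit with $u'=\bar u$. Upper limits are taken in $[0,\infty]$, with $\sup\emptyset:=0$.

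Such upper limits are unaffected by truncation. If $a>0$ is fixed, $s\in[0,\infty]$, and $t\downarrow0$, then $a/t\to\infty$, and so

$$\limsup\frac{\min\{a,s\}}{t}=\limsup\frac st. \tag{2.2}$$

The next fact is standard [5, 12]. We include its proof for completeness.

**Proposition 2.3. (Passage to the inverse.)** *One has $\operatorname{reg}F(\bar u,\bar v)=\operatorname{lip}F^{-1}(\bar v,\bar u)$ and $\operatorname{subreg}F(\bar u,\bar v)=\operatorname{clm}F^{-1}(\bar v,\bar u)$.*

*Proof.* Since $d(v',F(u))\le\|v-v'\|$ for $v\in F(u)$, formula (2.1) gives $\operatorname{lip}F^{-1}\le\operatorname{reg}F$. Conversely, let $\kappa>\operatorname{lip}F^{-1}$. For some $\delta>0$ and all $(u,v')$ near $(\bar u,\bar v)$, we have $d(u,F^{-1}(v'))\le\kappa\|v-v'\|$ whenever $v\in F(u)\cap\mathbb B_\delta(\bar v)$. If $(u,v')$ is close enough to $(\bar u,\bar v)$, the same holds for $v\notin\mathbb B_\delta(\bar v)$, because

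$$d(u,F^{-1}(v'))\le\|u-\bar u\|+\kappa\|\bar v-v'\|\le\kappa\delta/2\le\kappa\|v-v'\|.$$

Taking the infimum over $v\in F(u)$ gives $\operatorname{reg}F\le\kappa$. For the second equality, keep $v'=\bar v$ throughout. $\square$

If $A\in\mathcal L(X,Z)$ is surjective, then $\operatorname{reg}A:=\operatorname{reg}A(0,0)$ is finite by the open mapping theorem. By homogeneity, for every $\gamma>\operatorname{reg}A$,

$$\text{each }w\in Z\text{ equals }Ah\text{ for some }h\text{ with }\|h\|\le\gamma\|w\|. \tag{2.3}$$

Finally, $\widehat{\operatorname{lip}}_xf(\bar x,\bar y)$ is the infimum of those $\eta$ for which $\|f(x,y)-f(x',y)\|\le\eta\|x-x'\|$ for all $x,x'$ near $\bar x$ and $y$ near $\bar y$. The modulus $\widehat{\operatorname{lip}}_yf(\bar x,\bar y)$ is defined symmetrically.

## 3 Regularity of Solution Maps and Lipschitzian Properties of Fields

We begin with the only iteration in the paper. In this section it is used just for $M=X$ and $\pi=A$. The metric formulation has the same proof and will serve again in Section 4.

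**Lemma 3.1. (Distance to inverse images.)** *Let $B:=\mathbb B_{2a}(\bar m)$, $a>0$, be a complete ball in a metric space $(M,d)$. Let $\pi,g\colon M\to Z$, with $g$ continuous on $B$. Suppose that $K>0$ and $L\ge0$ satisfy $KL<1$ and the following conditions:*

(a) *for all $m\in B$ and $w\in Z$ with $K\|w\|\le a$, there is $m^+\in M$ such that $\pi(m^+)=\pi(m)+w$ and $d(m,m^+)\le K\|w\|$;*

(b) *$g-\pi$ is Lipschitz on $B$ with constant $L$.*

*Then, for every $m\in\mathbb B_a(\bar m)$ and every set $C\subset Z$,*

$$\min\{a,\ d(m,g^{-1}(C))\}\le\frac K{1-KL}\,d(g(m),C). \tag{3.1}$$

*Proof.* Put $\lambda:=KL$. Take $z\in C$ and put $\rho:=K\|z-g(m)\|/(1-\lambda)$. It suffices to show that if $\rho\le a$, then $g^{-1}(z)$ meets $\mathbb B_\rho(m)$. We construct points $m_k$ whose residuals $w_k:=z-g(m_k)$ satisfy

$$d(m,m_k)\le(1-\lambda^k)\rho,\qquad K\|w_k\|\le(1-\lambda)\lambda^k\rho. \tag{3.2}$$

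Start with $m_0:=m$. Given (3.2), condition (a) applies to $m_k$ and $w_k$. It provides $m_{k+1}$ with

$$\pi(m_{k+1})=\pi(m_k)+w_k,\qquad d(m_k,m_{k+1})\le(1-\lambda)\lambda^k\rho.$$

This gives the first inequality in (3.2) for $k+1$, so $m_{k+1}\in B$. The second follows from (b), since $w_{k+1}=(g-\pi)(m_k)-(g-\pi)(m_{k+1})$. The steps are summable, so $(m_k)$ converges in $B$. By (3.2) and continuity, its limit lies in $g^{-1}(z)\cap\mathbb B_\rho(m)$. $\square$

From now on we fix $(\bar x,\bar y)$, put $\bar z:=-f(\bar x,\bar y)$, and write $f_y:=f(\cdot,y)$. The approximation condition on the base is

$$\|f(x,y)-f(x',y)-A(x-x')\|\le\mu\|x-x'\|\quad\text{for all }x,x'\text{ near }\bar x\text{ and }y\text{ near }\bar y. \tag{3.3}$$

**Lemma 3.2. (Two-sided estimate and lifting.)** *Let $f$ be Lipschitz near $(\bar x,\bar y)$ and satisfy (3.3) with a surjective $A\in\mathcal L(X,Z)$ and $\mu\ge0$. Let $\gamma>\operatorname{reg}A$ with $\gamma\mu<1$, let $\eta_x>\widehat{\operatorname{lip}}_xf(\bar x,\bar y)$, and put $c:=\gamma/(1-\gamma\mu)$.*

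(i) *There is $a>0$ such that, for all $x\in\mathbb B_a(\bar x)$, $y\in\mathbb B_a(\bar y)$, and $C\subset Z$,*

$$\min\{a,\ d(x,f_y^{-1}(C))\}\le c\,d(f(x,y),C), \tag{3.4}$$

$$\min\{\eta_xa,\ d(f(x,y),C)\}\le\eta_x\,d(x,f_y^{-1}(C)). \tag{3.5}$$

(ii) *Given $\varepsilon>0$, every $(y,z)$ close enough to $(\bar y,\bar z)$ satisfies $z=-f(x,y)$ for some $x\in\mathbb B_\varepsilon(\bar x)$.*

*Proof.* Choose $a$ so that, for each $y\in\mathbb B_a(\bar y)$, the mappings $f_y-A$ and $f_y$ are Lipschitz on $\mathbb B_{2a}(\bar x)$ with constants $\mu$ and $\eta_x$. By (2.3), Lemma 3.1 applies with $M=X$, $\pi=A$, $g=f_y$, $K=\gamma$, and $L=\mu$. This is (3.4).

For (3.5), note that each $u\in f_y^{-1}(C)$ satisfies either $\|x-u\|>a$ or $d(f(x,y),C)\le\|f_y(x)-f_y(u)\|\le\eta_x\|x-u\|$.

For (ii), take $x=\bar x$ and $C=\{-z\}$ in (3.4). The right-hand side tends to $0$ as $(y,z)\to(\bar y,\bar z)$. $\square$

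We can now prove the main theorem.

**Theorem 3.3. (Regular solution maps and Lipschitzian fields [1, Theorem 3.3].)** *Let $X,Y,Z$ be Banach spaces, let $f$ be Lipschitz near $(\bar x,\bar y)$, and let $\bar z\in Q(\bar y)$. Suppose that (3.3) holds with a surjective $A\in\mathcal L(X,Z)$ and $\mu\ge0$ such that $\mu\cdot\operatorname{reg}A<1$.*

(i) *Metric regularity of $S$ around $(\bar x,\bar y)$ is equivalent to the Lipschitz-like property of $Q$ around $(\bar y,\bar z)$. When these properties hold,*

$$\operatorname{reg}S(\bar x,\bar y)\le\frac{\operatorname{reg}A\cdot\big[\operatorname{lip}Q(\bar y,\bar z)+\widehat{\operatorname{lip}}_yf(\bar x,\bar y)\big]}{1-\mu\cdot\operatorname{reg}A},$$

$$\operatorname{lip}Q(\bar y,\bar z)\le\widehat{\operatorname{lip}}_xf(\bar x,\bar y)\cdot\operatorname{reg}S(\bar x,\bar y)+\widehat{\operatorname{lip}}_yf(\bar x,\bar y).$$

(ii) *Subregularity of $S$ at $(\bar x,\bar y)$ is equivalent to calmness of $Q$ at $(\bar y,\bar z)$. When these properties hold, the same two estimates are valid with $\operatorname{subreg}S$ and $\operatorname{clm}Q$ in place of $\operatorname{reg}S$ and $\operatorname{lip}Q$.*

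*Proof.* Take $\gamma,\eta_x,c,a$ as in Lemma 3.2, and take $\eta_y>\widehat{\operatorname{lip}}_yf(\bar x,\bar y)$. For triples $(x,y,y')$ with $y\in S(x)$ and $y'\ne y$, consider the distances

$$s:=d(x,S^{-1}(y')),\qquad r:=d(-f(x,y'),Q(y')),\qquad q:=d(-f(x,y),Q(y')).$$

Let $\langle s\rangle,\langle r\rangle,\langle q\rangle$ be the upper limits of their quotients by $\|y-y'\|$ as $(x,y,y')\to(\bar x,\bar y,\bar y)$. Then

$$\langle s\rangle=\operatorname{reg}S(\bar x,\bar y),\qquad\langle q\rangle=\operatorname{lip}Q(\bar y,\bar z). \tag{3.6}$$

The first equality is (2.1) combined with Proposition 2.3. The second is (2.1) after the substitution $z=-f(x,y)$. Indeed, if $(x,y)\to(\bar x,\bar y)$ in $\operatorname{gph}S$, then $(y,z)\to(\bar y,\bar z)$ in $\operatorname{gph}Q$. By Lemma 3.2(ii), every sequence tending to $(\bar y,\bar z)$ in $\operatorname{gph}Q$ arises in this way from some index on.

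Apply (3.4) and (3.5) at $(x,y')$ with $C=-Q(y')$, so that $f_{y'}^{-1}(C)=S^{-1}(y')$. Together with the Lipschitz property of $f$ in $y$, they give, for triples near $(\bar x,\bar y,\bar y)$,

$$\min\{a,s\}\le cr,\qquad\min\{\eta_xa,r\}\le\eta_xs,$$

$$r\le q+\eta_y\|y-y'\|,\qquad q\le r+\eta_y\|y-y'\|.$$

Divide by $\|y-y'\|$ and take upper limits. The truncations disappear by (2.2), leaving

$$\langle s\rangle\le c\langle r\rangle\le c\big(\langle q\rangle+\eta_y\big),\qquad\langle q\rangle\le\langle r\rangle+\eta_y\le\eta_x\langle s\rangle+\eta_y. \tag{3.7}$$

So the two numbers in (3.6) are finite or infinite together. Letting $\gamma,\eta_x,\eta_y$ decrease to $\operatorname{reg}A$, $\widehat{\operatorname{lip}}_xf(\bar x,\bar y)$, $\widehat{\operatorname{lip}}_yf(\bar x,\bar y)$ yields the estimates in (i).

For (ii), use only the triples with $y'=\bar y$. The upper limits in (3.6) become $\operatorname{subreg}S(\bar x,\bar y)$ and $\operatorname{clm}Q(\bar y,\bar z)$, and (3.7) is unchanged. $\square$

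**Remark 3.4. (What the proof uses.)**

(i) No closedness assumption on $Q$ is needed. Neither the completeness nor the linear structure of $Y$ plays a role.

(ii) Take $Y=Z$, $f(x,y)=\varphi(x)$, and $Q(y)=\{-y\}$. Then $S=\varphi$, and Theorem 3.3(i) gives Graves' estimate $\operatorname{reg}\varphi\le\operatorname{reg}A/(1-\mu\cdot\operatorname{reg}A)$. Thus any proof of the theorem must establish or quote this estimate. It is essentially the case of Lemma 3.1 used above, and nothing after that lemma involves an iteration.

## 4 Lipschitzian Properties of Solution Maps and Regularity of Fields

We now interchange the two "around" properties. Each direction is an application of Lemma 3.1 on a graph. The partial moduli of $f$ in this section are taken at $(\bar x,\bar y)$.

**Theorem 4.1. (Lipschitz-like solution maps and regular fields [1, Theorem 5.1].)** *Let $X,Y,Z$ be Banach spaces, let $f$ be Lipschitz near $(\bar x,\bar y)$, let $\bar z\in Q(\bar y)$, and let $\operatorname{gph}Q$ be locally closed around $(\bar y,\bar z)$.*

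(i) *Suppose that (3.3) holds with a surjective $A\in\mathcal L(X,Z)$ and $\mu\ge0$, that $S$ is Lipschitz-like around $(\bar x,\bar y)$, and that $\operatorname{reg}A\cdot\big[\mu+\operatorname{lip}S(\bar x,\bar y)\cdot\widehat{\operatorname{lip}}_yf\big]<1$. Then $Q$ is metrically regular around $(\bar y,\bar z)$, and*

$$\operatorname{reg}Q(\bar y,\bar z)\le\frac{\operatorname{lip}S(\bar x,\bar y)\cdot\operatorname{reg}A}{1-\operatorname{reg}A\cdot\big[\mu+\operatorname{lip}S(\bar x,\bar y)\cdot\widehat{\operatorname{lip}}_yf\big]}.$$

(ii) *Suppose that $Q$ is metrically regular around $(\bar y,\bar z)$ and that $\operatorname{reg}Q(\bar y,\bar z)\cdot\widehat{\operatorname{lip}}_yf<1$. Then $S$ is Lipschitz-like around $(\bar x,\bar y)$, and*

$$\operatorname{lip}S(\bar x,\bar y)\le\frac{\operatorname{reg}Q(\bar y,\bar z)\cdot\widehat{\operatorname{lip}}_xf}{1-\operatorname{reg}Q(\bar y,\bar z)\cdot\widehat{\operatorname{lip}}_yf}.$$

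*Proof.* (i) Choose $\theta>\operatorname{lip}S(\bar x,\bar y)$, $\gamma>\operatorname{reg}A$, and $\eta_y>\widehat{\operatorname{lip}}_yf$ with $\gamma(\mu+\theta\eta_y)<1$. Give $M:=\operatorname{gph}S$ the metric $\max\{\theta\|x-x'\|,\|y-y'\|\}$, and set

$$\bar m:=(\bar x,\bar y),\qquad\pi(x,y):=Ax,\qquad g(x,y):=f(x,y).$$

For small $a>0$, the hypotheses of Lemma 3.1 hold:

- The ball $\mathbb B_{2a}(\bar m)$ is complete, since $f$ is continuous near $\bar m$ and $\operatorname{gph}Q$ is locally closed.
- Condition (a) holds with $K=\theta\gamma$. Given $(x,y)$ and $w$, take $h$ from (2.3), and then $y^+\in S(x+h)$ with $\|y^+-y\|\le\theta\|h\|$. Put $m^+:=(x+h,y^+)$.
- Condition (b) holds with $L=\mu/\theta+\eta_y$, by (3.3) and the choice of $\eta_y$.

Let $(y,z)\in\operatorname{gph}Q$ be near $(\bar y,\bar z)$, and let $z'\in Z$. Lemma 3.2(ii) gives $m=(x,y)\in\mathbb B_a(\bar m)$ with $g(m)=-z$. The $Y$-component of any point of $g^{-1}(-z')\subset M$ belongs to $Q^{-1}(z')$. Hence (3.1) with $C=\{-z'\}$ yields

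$$\min\{a,\ d(y,Q^{-1}(z'))\}\le\frac{\theta\gamma}{1-\gamma(\mu+\theta\eta_y)}\,\|z-z'\|.$$

By (2.1), (2.2), and Proposition 2.3, the constant on the right bounds $\operatorname{reg}Q(\bar y,\bar z)$. Now let $\theta,\gamma,\eta_y$ decrease to their lower bounds.

(ii) Choose $\kappa>\operatorname{reg}Q(\bar y,\bar z)$, $\eta_x>\widehat{\operatorname{lip}}_xf$, and $\eta_y>\widehat{\operatorname{lip}}_yf$ with $\kappa\eta_y<1$. Give $M:=\operatorname{gph}Q$ the metric $\max\{\|y-y'\|,\kappa\|z-z'\|\}$. For $x'$ near $\bar x$, set

$$\bar m:=(\bar y,\bar z),\qquad\pi(y,z):=z,\qquad g(y,z):=f(x',y)+z.$$

For a small $a>0$ independent of $x'$, the ball $\mathbb B_{2a}(\bar m)$ is complete and (b) holds with $L=\eta_y$. Condition (a) holds with $K=\kappa$: by Proposition 2.3, there is $y^+\in Q^{-1}(z+w)$ with $\|y^+-y\|\le\kappa\|w\|$, and we put $m^+:=(y^+,z+w)$.

Let $(x,y)\in\operatorname{gph}S$ be near $(\bar x,\bar y)$. Then $m:=(y,-f(x,y))\in\mathbb B_a(\bar m)$ and $\|g(m)\|\le\eta_x\|x-x'\|$. The $Y$-component of any point of $g^{-1}(0)\subset M$ belongs to $S(x')$. Hence (3.1) with $C=\{0\}$ yields

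$$\min\{a,\ d(y,S(x'))\}\le\frac{\kappa\eta_x}{1-\kappa\eta_y}\,\|x-x'\|.$$

Apply (2.1) and (2.2), and let $\kappa,\eta_x,\eta_y$ decrease to their lower bounds. $\square$

**Remark 4.2. (Strict estimators.)** Let $f$ be Lipschitz near $(\bar x,\bar y)$, and let $h\colon Y\to Z$ satisfy $h(\bar y)=f(\bar x,\bar y)$ and $\widehat{\operatorname{lip}}_y(f-h)\le\lambda<\infty$. Then $h$ is Lipschitz near $\bar y$. Replacing $(f,Q)$ by $(f-h,\ h+Q)$ leaves $S$, condition (3.3), and $\widehat{\operatorname{lip}}_xf$ unchanged. Theorems 3.3 and 4.1, applied to the new pair, therefore give the estimator versions [1, Theorems 3.8 and 5.3] under the hypotheses stated there.

## References

[1] F.J. Aragón Artacho, B.S. Mordukhovich, Metric regularity and Lipschitzian stability of parametric variational systems, *Nonlinear Anal.* 72 (2010) 1149–1170.

[2] F.J. Aragón Artacho, B.S. Mordukhovich, Enhanced metric regularity and Lipschitzian properties of variational systems, *J. Global Optim.* 50 (2011) 145–167.

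[3] N.D. Cuong, A.Y. Kruger, Uniform regularity of set-valued mappings and stability of implicit multifunctions, arXiv:2001.07609.

[4] A.V. Dmitruk, A.A. Milyutin, N.P. Osmolovskii, Lyusternik's theorem and the theory of extrema, *Russian Math. Surv.* 35 (1980) 11–51.

[5] A.L. Dontchev, R.T. Rockafellar, *Implicit Functions and Solution Mappings*, Springer, 2009.

[6] M. Durea, R. Strugariu, Openness stability and implicit multifunction theorems. Applications to variational systems, arXiv:1102.0415.

[7] M. Durea, R. Strugariu, Chain rules for linear openness in metric spaces. Applications to parametric variational systems, arXiv:1106.1815.

[8] W. Geremew, B.S. Mordukhovich, N.M. Nam, Coderivative calculus and metric regularity for constraint and variational systems, *Nonlinear Anal.* 70 (2009) 529–552.

[9] L.M. Graves, Some mapping theorems, *Duke Math. J.* 17 (1950) 111–114.

[10] A.D. Ioffe, Metric regularity and subdifferential calculus, *Russian Math. Surv.* 55 (2000) 501–558.

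[11] L.A. Lyusternik, On conditional extrema of functionals, *Mat. Sbornik* 41 (1934) 390–401.

[12] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation, I: Basic Theory*, Springer, 2006.

[13] H.V. Ngai, N.H. Tron, M. Théra, Metric regularity of the sum of multifunctions and applications, arXiv:1304.7892.

[14] S.M. Robinson, Generalized equations and their solutions, I: Basic theory, *Math. Program. Study* 10 (1979) 128–141.
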